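\documentclass[onecolumn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pbb}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hgt}{\mathrm{ht}}

\title{Pooled-DNA Sequencing Below the Bridging Limit:\\ Unequal Abundances and the Price of Short Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the assembly of $M$ closely related genomes of length $G$ from one untagged pool in which they have unequal abundances. Reads have length $L$, are uniformly sampled and correctly aligned, and carry independent substitution errors; $M=G^{o(1)}$. For independent SNPs and equal abundances, it is known that $L$ must reach about $(\log G)/\mu_2$ at any depth, where $\mu_k$ is the density of sites at which $k$ individuals do not all agree. We show that a vanishingly small imbalance halves this length while keeping the depth asymptotically equal to that of tagged sequencing. We then find the price of still shorter reads. If $L/\log G$ is fixed strictly between $1/(2\mu_{2h+2})$ and $1/(2\mu_{2h})$, the least mean depth over all choices of abundances is $\Theta(M^{2h}\log G)$. Both results come from a threshold theorem for arbitrary depths whose total and inverse spacing are $G^{o(1)}$. It is achieved in time $G^{1+o(1)}$ without knowledge of the depths. The threshold is sharp when $L/\log G>1/(2\mu_2)$ or all depths are much larger than $\log G$, and is otherwise tight up to an explicit factor. Finally, we treat individuals related by the coalescent with recombination. There, equal abundances need reads of length $G^{1/2+o(1)}$, and for $L=G^{\beta}$ with $1/(2h+2)<\beta<1/(2h)$ the least mean depth is again $\Theta(M^{2h}\log G)$.
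\end{abstract}

\section{Introduction}

Many biological samples contain several nearly identical genomes. Bacterial strains and tumor clones arrive already mixed, and separate samples are often mixed on purpose to save on library preparation. A read from such a pool can be placed on a reference, but its owner is unknown. The basic question is how long and how numerous the reads must be for every genome in the pool to be recovered.

Najafi, Nashta-ali, Motahari, Khani, Khalaj and Rabiee \cite{najafi} posed this question for individuals that differ at independent Single Nucleotide Polymorphisms (SNPs) and are all sequenced to the same depth. They identified a \emph{bridging limit}. If two individuals agree on a stretch that no read spans, their continuations can be exchanged without changing the data. Reads must therefore be longer than the longest such stretch, which is of the order of $100$ kbp for human parameters, and extra depth does not help. For noisy reads they gave sufficient conditions. They left open both tight conditions under noise and the treatment of linked SNPs.

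The exchange argument needs equal depths. Natural pools rarely have them, and the designer of a pool is free to avoid them. Abundance is in fact a familiar source of information. It is used to separate strains in metagenomics \cite{desman} and to identify carriers in weighted pools \cite{golan}. Kannan et al.\ \cite{shannon} based a theory of transcript assembly on differing abundances, and Behr and Munk \cite{behr} studied identifiability of mixtures of finite-alphabet signals. The closest quantitative result that we know is due to Gholami, Maddah-Ali and Motahari \cite{gholami}. In a study of privacy, they let the depths be proportional to powers of two and decode from reads containing a single SNP. The total depth of their scheme is of order $4^M$ for $M$ individuals.

Other information-theoretic work concerns a single genome \cite{motahari}, the two haplotypes of a diploid \cite{si,kamath,chen}, or many unrelated strings observed through their noiseless substrings \cite{levick}. For an untagged pool of similar genomes, this leaves two known extremes: reads above the bridging limit at moderate depth, and very short reads at exponential depth.

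This paper determines what lies between them. We show that, once depths are distinct, the obstacle to assembly is a single SNP around which a group of individuals agrees for one read length \emph{on each side}. The alleles of the group at that SNP must be inferred from read counts alone. Balancing the rarity of such SNPs against the accuracy of the counts gives an explicit threshold. It follows that the first half of the bridging limit can be removed at asymptotically no cost, and that below this point the optimal cost climbs a staircase $M^2,M^4,M^6,\ldots$. We prove that the same staircase appears when SNPs are linked through the coalescent with recombination. In that model each step shortens the reads by a power of the genome length.

Section \ref{sec:model} describes the models and Section \ref{sec:results} states the results. Section \ref{sec:indep} analyzes independent SNPs and Section \ref{sec:coal} analyzes linked SNPs. Section \ref{sec:concl} concludes, and the Appendix proves two auxiliary lemmas.

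\section{Basic Definitions and Notations}
\label{sec:model}

\subsection{Population Structure}

The genome is the interval $[0,G]$, and the individuals are $[M]=\{1,\ldots,M\}$ with $M\ge2$. The SNP loci are known. At locus $s$, individual $i$ carries the allele $X_i(s)\in\{0,1\}$, and $X(s)=(X_i(s))_{i\in[M]}$. We consider two laws for $X$.

The \emph{independent model} is that of \cite{najafi}. The loci form a Poisson process of rate $p$. Each locus independently receives a frequency $q$ from a fixed law on $(0,1)$, and its $M$ alleles are independent Bernoulli$(q)$ variables. The loci at which $k$ given individuals do not all agree form a Poisson process of rate
\[
\mu_k=p\left(1-\E\left[q^k+(1-q)^k\right]\right).
\]
Thus $0=\mu_1<\mu_2<\cdots$ and $\mu_k\to p$. In the notation of \cite{najafi}, $\mu_2=p(1-\eta)$, and the bridging limit is $(\log G)/\mu_2$ to first order.

The \emph{coalescent model} is the standard neutral model with recombination \cite{hudson,griffiths}. Backward in time, every pair of lineages merges at rate $1$, and every lineage recombines at rate $\rho>0$ per unit of genome length. This produces a genealogical tree at each position. Given the trees, mutations fall on them as a Poisson process of rate $\nu>0$ per unit of genome length and branch length. Each mutation creates a locus at which its descendants carry $1$ and all others carry $0$. We use two standard facts. The tree at a fixed position is Kingman's coalescent, and restricting to a subset of the individuals or of the positions gives a process with the same rules.

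\subsection{Sequencing Method}

Individual $i$ has \emph{depth} $c_i>0$. Its reads are intervals $[z,z+L]$ whose starting points form a Poisson process of rate $c_i/L$ on $[-L,G]$, independently for different individuals. A read reports $z$ and its alleles at the loci it covers, but not its owner. Each reported allele is flipped independently with a fixed probability $\epsilon\in(0,1/2)$. We write
\[
\theta=2\sqrt{\epsilon(1-\epsilon)},\qquad c(S)=\sum_{i\in S}c_i ,
\]
and call $c([M])/M$ the \emph{mean depth}.

\subsection{Assembly Problem}

An assembler outputs $M$ genomes. The error event $\mathcal E$ is that they are not the true genomes up to order. We let $G\to\infty$ and assume throughout that $M=G^{o(1)}$. The depths may depend on $G$. Implied constants may depend on fixed parameters, but not on $G$, $M$ or the depths. ``With high probability'' means with probability tending to one.

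We call the depths \emph{admissible} if there is an integer $Q=G^{o(1)}$, with $Q\ge\max\{M,\log G\}$, such that
\[
c([M])\le Q\qquad\text{and}\qquad |c_i-c_j|\ge 1/Q\quad\text{for all } i\ne j .
\]

\subsection{Divergences of a Group}

Let $S\subseteq[M]$ be nonempty and suppose that it carries the alleles $u\in\{0,1\}^S$ at some locus. The number of reads from $S$ that report $y\in\{0,1\}$ there is Poisson with mean
\[
m_y(S,u)=(1-\epsilon)\sum_{i\in S:\,u_i=y}c_i+\epsilon\sum_{i\in S:\,u_i\ne y}c_i .
\]
The two means sum to $c(S)$, and each is at least $\epsilon c(S)$. A vector in $\{0,1\}^M$ is understood to be restricted to $S$. Define
\begin{align*}
H(S;u,v)&=\frac12\sum_y\left(\sqrt{m_y(S,u)}-\sqrt{m_y(S,v)}\right)^2=c(S)-\sum_y\sqrt{m_y(S,u)\,m_y(S,v)},\\
H^*(S;u,v)&=\max_{0\le\sigma\le1}\Big\{c(S)-\sum_y m_y(S,u)^{\sigma}m_y(S,v)^{1-\sigma}\Big\}.
\end{align*}
These are the Bhattacharyya and Chernoff exponents for telling $u$ from $v$ by the two counts. The second is the Chernoff--Hellinger divergence of \cite{abbe}. Let $H(S)$ and $H^*(S)$ be their minima over $u\ne v$.

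\begin{lemma}
\label{lem:div}
Write $H=H(S;u,v)$, $H^*=H^*(S;u,v)$ and $\Delta=|\sum_{i\in S}c_i(u_i-v_i)|$.
\begin{enumerate}
\item[(i)] $\displaystyle\frac{(1-2\epsilon)^2\Delta^2}{4c(S)}\le H\le\frac{\Delta^2}{4\epsilon c(S)}$.
\item[(ii)] $\displaystyle H\le H^*\le H\left(1+\frac1{18}\min\left\{\frac{1-\theta}{\theta},\frac{H}{\epsilon c(S)}\right\}\right)$. If $v=1-u$, then $H^*=H$. In particular, $H^*(\{i\})=H(\{i\})=(1-\theta)c_i$.
\item[(iii)] If $P_u$ and $P_v$ are the laws of the pair of counts, then $\sum\min\{P_u,P_v\}\ge\frac12\exp(-H^*-4\sqrt{H^*/\epsilon})$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:div}.

\section{Summary of Results}
\label{sec:results}

In the independent model, a group $S$ agrees for a length $L$ on both sides of a given locus with probability $e^{-2\mu_{|S|}L}$. This suggests the quantities
\[
\Phi=\min_{S\ne\emptyset}\left\{2\mu_{|S|}L+H(S)\right\},\qquad
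\Phi^*=\min_{S\ne\emptyset}\left\{2\mu_{|S|}L+H^*(S)\right\}.
\]
The first theorem says that they decide whether the entire pool can be assembled.

\begin{theorem}[Assembly Threshold]
\label{thm:main}
Consider the independent model with $L=\ell\log G$, where $\ell>0$ is fixed. Assume that $\ell>1/(2p)$ or that $M$ is bounded. Fix $\delta>0$.
\begin{enumerate}
\item[(a)] If $\Phi^*\le(1-\delta)\log G$, then $\pbb{\mathcal E}\to1$ for every assembler, even one that knows the depths.
\item[(b)] If $\Phi\ge(1+\delta)\log G$ and the depths are admissible, then an assembler running in time $G^{1+o(1)}$ achieves $\pbb{\mathcal E}\to0$. It is not given the depths. It uses only the model parameters, $Q$, and, when $\ell\le1/(2p)$, an upper bound on $M$.
\item[(c)] If $\ell>1/(2\mu_2)$, or if $\min_ic_i/\log G\to\infty$, then (a) holds with $\Phi$ in place of $\Phi^*$. In all cases $\Phi\le\Phi^*\le\kappa\Phi$, where $\kappa=1+(1-\theta)/(18\theta)$.
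\end{enumerate}
\end{theorem}

For admissible depths, the threshold $\Phi=\log G$ is therefore sharp in the two cases named in (c). Elsewhere the gap is small: $\kappa<1.04$ at $\epsilon=10\%$ and $\kappa<1.23$ at $\epsilon=1\%$.

We next optimize over the depths. We say that the \emph{least mean depth} is $\Theta(f)$ if there are constants $\gamma_1,\gamma_2>0$ with two properties. Some pool of mean depth at most $\gamma_2f$ can be assembled with $\pbb{\mathcal E}\to0$. For every pool of mean depth at most $\gamma_1f$, admissible or not, $\pbb{\mathcal E}$ stays bounded away from zero.

\begin{theorem}[Price of Short Reads]
\label{thm:stair}
Consider the independent model with $L=\ell\log G$, where $\ell>0$ is fixed.
\begin{enumerate}
\item[(a)] Let $\ell>1/(2\mu_2)$ and fix $\delta>0$. A pool of mean depth $(1+\delta)(\log G)/(1-\theta)$, whose depths all lie within $1$ of each other, can be assembled with $\pbb{\mathcal E}\to0$. No pool of mean depth at most $(1-\delta)(\log G)/(1-\theta)$ can be, even if the reads are tagged.
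\item[(b)] If $1/(2\mu_{2h+2})<\ell<1/(2\mu_{2h})$ for an integer $h\ge1$, the least mean depth is $\Theta(M^{2h}\log G)$.
\item[(c)] If $\ell<1/(2p)$ and $M$ is fixed, the least mean depth is $\Theta(4^MM^{-1}\log G)$.
\end{enumerate}
\end{theorem}

The steps in (b) accumulate at $L=(\log G)/(2p)$. This read length separates polynomial from exponential cost in $M$, and it does not depend on the allele frequencies or on the noise. The design in (c) is the one in \cite{gholami}. The theorem shows that it is order-optimal below this length and exponentially wasteful above it.

Pools formed by nature are not optimized. For a simple model of random abundances the cost is still polynomial, but its exponent at least doubles.

\begin{theorem}[Random Abundances]
\label{thm:random}
In the independent model, let $L=\ell\log G$ with $\ell$ fixed and $1/(2\mu_{k+1})<\ell<1/(2\mu_k)$, $k\ge2$. Let $M\to\infty$ and $c_i=\alpha a_i$, where $\alpha\le G^{o(1)}$ and the $a_i$ are independent and uniform on $[1,3]$. If $\alpha/(M^{2k}\log G)\to\infty$, then $\pbb{\mathcal E}\to0$ is achievable. If $\alpha/(M^{2k}\log G)\to0$, then $\pbb{\mathcal E}\to1$ for every assembler.
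\end{theorem}

In a population with common ancestry, the lengths of shared segments are known to have polynomial tails \cite{palamara,harris}. This moves the bridging limit from a logarithm of $G$ to a power of $G$, and it makes unequal depths far more valuable.

\begin{theorem}[Linked SNPs]
\label{thm:coal}
Consider the coalescent model with $L=G^\beta$, where $\beta\in(0,1)$, $\rho$ and $\nu$ are fixed.
\begin{enumerate}
\item[(a)] Suppose that all depths are equal. If $\beta>1/2$, depth $4(\log G)/(1-\theta)$ suffices for $\pbb{\mathcal E}\to0$. If $\beta<1/2$, then $\pbb{\mathcal E}$ is bounded away from zero at every depth.
\item[(b)] If $1/(2h+2)<\beta<1/(2h)$ for an integer $h\ge1$, the least mean depth over all pools is $\Theta(M^{2h}\log G)$.
\end{enumerate}
\end{theorem}

Table \ref{tab} collects the critical read lengths.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
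Depths & Mean depth & Independent model & Example & Coalescent model\\
\hline
equal & unlimited & $(\log G)/\mu_2$ \cite{najafi} & $121$ kbp & $G^{1/2}$\\
designed & $\Theta(\log G)$ & $(\log G)/(2\mu_2)$ & $61$ kbp & $G^{1/2}$\\
designed & $\Theta(M^2\log G)$ & $(\log G)/(2\mu_4)$ & $32$ kbp & $G^{1/4}$\\
designed & $\Theta(M^4\log G)$ & $(\log G)/(2\mu_6)$ & $23$ kbp & $G^{1/6}$\\
designed & $M^{O(1)}\log G$ & $(\log G)/(2p)$ & $11$ kbp & below every power\\
\hline
\end{tabular}
\caption{Critical read lengths for large $M$. The example evaluates the first-order formulas of the independent model at $G=3\times10^9$, $p=10^{-3}$ and $q=0.1$; it is not a finite-length guarantee. The last column is accurate up to factors $G^{o(1)}$.}
\label{tab}
\end{table}

\section{Assembly Analysis: Independent SNPs}
\label{sec:indep}

We prove the necessary condition of Theorem \ref{thm:main}, then the sufficient condition, and then evaluate the threshold for designed and random pools. Lemmas \ref{lem:hidden}, \ref{lem:cond} and \ref{lem:design} do not depend on the law of the genomes and are used again in Section \ref{sec:coal}.

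\subsection{Proof of Necessity}

\begin{lemma}
\label{lem:hidden}
Fix $S$ and $u\ne v$, and write $H^*=H^*(S;u,v)$. Suppose that side information $\mathcal F$ about the population reveals all loci and alleles, except the alleles of $S$ at $n$ hidden loci. Assume that:
\begin{itemize}
\item given $\mathcal F$, the hidden vectors are independent and lie in $\{u,v\}$, each value having probability at least $\pi$;
\item the hidden loci are more than $L$ apart, and the members of $S$ agree at all other loci within distance $L$ of them;
\item the revealed parts of the $M$ genomes are distinct.
\end{itemize}
Then, given $\mathcal F$, every assembler succeeds with probability at most $\exp\big(-\tfrac{n\pi}{2}e^{-H^*-4\sqrt{H^*/\epsilon}}\big)$.
\end{lemma}

\begin{proof}
By the last assumption, a correct assembly determines every hidden vector. Reveal in addition the owner of each read that does not come from $S$. Only reads from $S$ that cover a hidden locus remain informative, and each covers just one. The position of such a read and its other symbols have the same law for every member of $S$. Hence the two allele counts at each hidden locus form a sufficient statistic. We are left with $n$ independent binary tests. Each has Bayes error at least $\pi\sum\min\{P_u,P_v\}$, and Lemma \ref{lem:div}(iii) completes the proof.
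\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (c)]
Let $(S,u,v)$ attain $\Phi^*$. Since $2\mu_{|S|}\ell<1$, our assumption on $\ell$ and $M$ implies that $|S|$ is bounded. Choose $q_0>0$ such that $q\in[q_0,1-q_0]$ has positive probability.

Cut $[0,G/2]$ into intervals of length $2L+1$. Call an interval \emph{ambiguous} if its central unit interval contains exactly one locus, this locus has $q\in[q_0,1-q_0]$ and carries $u$ or $v$ on $S$, and $S$ agrees at every other locus of the interval. These events are independent and have probability $\Omega(e^{-2\mu_{|S|}L})$. With high probability, the number of ambiguous intervals is therefore at least $G^{\delta-o(1)}e^{H^*}$, and the genomes are distinct on $[G/2,G]$.

Reveal the loci, the frequencies, the list of ambiguous intervals, and all alleles except those of $S$ at their central loci. Lemma \ref{lem:hidden} applies with $\pi=q_0^{|S|}$. Since $H^*\le\log G$, it bounds the probability of success by $\exp(-G^{\delta-o(1)})$. This proves (a).

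The inequalities in (c) follow from Lemma \ref{lem:div}(ii). Now let $(S,u,v)$ attain $\Phi\le(1-\delta)\log G$. If $\ell>1/(2\mu_2)$, then $S$ is a singleton and $H^*=H$. If $\min_ic_i/\log G\to\infty$, then $H/c(S)\to0$ and $H^*=(1+o(1))H$. In both cases $\Phi^*\le(1-\delta/2)\log G$ for large $G$.
\end{proof}

\subsection{Proof of Sufficiency: Two-Sided Decoding}

Decoding a seed region and extending it along the genome is a standard strategy; see \cite{chen}. Near our threshold a single sweep is not reliable enough, since we can bound its error probability per locus only by about $G^{-1/2}$. We therefore sweep in both directions, using at each locus only the reads centered on the side from which the sweep arrives. The two sweeps fail to meet only if the forward sweep errs at some $s$ and the backward sweep errs at some $s'\ge s$. These two errors involve disjoint reads and disjoint flanks, so their probabilities multiply.

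Number the individuals in increasing order of depth. Fix a constant $K$ such that $K>M$ or $2\mu_K\ell>1$. In the second case, decrease $\delta$ so that $2\mu_K\ell\ge1+\delta$. Put
\[
r=\left\lceil\frac{2\log Q}{\log(1/\theta)}\right\rceil=o(\log G).
\]

\subsubsection{One-sided scores}

Let $s\ge L$ be a locus, and suppose that alleles for all individuals are given on $[s-L,s)$. We call them the \emph{left context}. For $t\in[0,L]$, let $\Gamma_t$ be the graph on $[M]$ that joins two individuals if their contexts differ at no more than $r$ loci of $[s-t,s)$. Let $S_i(t)$ be the component of $i$. It shrinks as $t$ grows. Put
\[
J_i=\{t\in(L/2,L]:\ |S_i(t)|<K\}.
\]

A \emph{left read} of $s$ is one that starts at $s-t$ with $t\in(L/2,L]$. Assign it to the individual whose context is closest to it in Hamming distance on $[s-t,s)$, breaking ties by index. The read is \emph{retained for $i$} if $t\in J_i$ and it is assigned to a member of $S_i(t)$. For $v\in\{0,1\}^M$ define
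\[
\Lambda^-_{s,i}(v)=\sum_{\text{reads retained for } i}\log m_y(S_i(t),v),
\]
where $y$ is the allele that the read reports at $s$. The sets $S_i(t)$ are nested, so this score depends on fewer than $K$ coordinates of $v$. Using the true context, put
\[
Z^-_s=\sum_{i=1}^M\ \max_{v:\,v_i\ne X_i(s)}\exp\left(\frac{\Lambda^-_{s,i}(v)-\Lambda^-_{s,i}(X(s))}{2}\right).
\]
For $s\le G-L$, define $\Lambda^+_{s,i}$ and $Z^+_s$ by reflection. They use the context on $(s,s+L]$ and the reads that cover $s$ and are centered to its right.

\begin{lemma}
\label{lem:cond}
For any genomes $X$ and any depths with $c([M])\le Q$, where $Q\ge M$,
\[
\E\left[Z^-_s\mid X\right]\le 2^Ke^{1/\sqrt\epsilon}\sum_{i=1}^M\exp\left(-\frac1L\int_{J_i}H(S_i(t))\,dt\right).
\]
\end{lemma}

\begin{proof}
Write $u=X(s)$, and fix $i$ and $v$ with $v_i\ne u_i$. Given $X$, the left reads, marked by owner and content, form a Poisson process. By the exponential formula \cite{last}, the logarithm of the expectation of $\exp((\Lambda^-_{s,i}(v)-\Lambda^-_{s,i}(u))/2)$ is the integral of
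\[
\sqrt{m_y(S_i(t),v)/m_y(S_i(t),u)}-1
\]
against the intensity of the retained reads. The integrand has absolute value at most $1/\sqrt\epsilon$.

Suppose first that a read with $t\in J_i$ were retained exactly when its owner lies in $S_i(t)$. The intensity of $(t,y)$ would be $m_y(S_i(t),u)\,dt/L$, and the integral would be
\[
-\frac1L\int_{J_i}H(S_i(t);u,v)\,dt\le-\frac1L\int_{J_i}H(S_i(t))\,dt .
\]
The actual rule differs only on reads assigned outside the component of their owner. Individuals in different components of $\Gamma_t$ differ at some number $d>r$ of loci in $[s-t,s)$. A read from one is at least as close to the other only if half or more of these $d$ symbols are flipped, which has probability at most $\theta^d$. The total intensity of such reads is thus at most $QM\theta^r\le1$. They change the integral by at most $1/\sqrt\epsilon$. Finally, bound the maximum over $v$ by a sum of at most $2^K$ terms.
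\end{proof}

The next lemma shows that each side of a locus supplies half of the exponent $\Phi$.

\begin{lemma}
\label{lem:half}
Under the assumptions of Theorem \ref{thm:main}(b), given a locus at $s\in[L,G]$ and any value of $X(s)$,
\[
\E\left[Z^-_s\right]\le G^{-(1+\delta)/2+o(1)},
\]
uniformly in $s$ and $X(s)$. The same holds for $Z_s^+$ when $s\in[0,G-L]$.
\end{lemma}

\begin{proof}
Fix $i$. Let $k(t)=\min\{|S_i(t)|,K\}$ and $Y=\int_0^L\mu_{k(t)}\,dt$. For every $t\in(L/2,L]$,
\[
\one\{t\in J_i\}\,H(S_i(t))\ge(1+\delta)\log G-2\mu_{k(t)}L .
\]
For $t\in J_i$ this is the hypothesis on $\Phi$, and for $t\notin J_i$ it follows from the choice of $K$. Since $k(t)$ is nonincreasing,
\[
\frac1L\int_{J_i}H(S_i(t))\,dt\ge\frac{1+\delta}{2}\log G-2\int_{L/2}^L\mu_{k(t)}\,dt\ge\frac{1+\delta}{2}\log G-Y .
\]
By Lemma \ref{lem:cond} and $M=G^{o(1)}$, it remains to prove that $\E[e^Y]\le G^{o(1)}$.

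Let $K'=\min\{K,M\}$. For $n\le K'$ put $\tau_n=\sup\{t\le L:|S_i(t)|\ge n\}$. Then $\tau_1\ge\tau_2\ge\cdots$, and
\[
Y=\sum_{n=2}^{K'}(\mu_n-\mu_{n-1})\tau_n .
\]
Let $\Gamma^{(n)}$ be the sparsest of the graphs $\Gamma_t$ with $t<\tau_n$. It contains $\Gamma^{(n-1)}$, and its component of $i$ has at least $n$ vertices. Starting from $j_1=i$, we can therefore choose distinct $j_2,\ldots,j_{K'}$ so that $j_n$ is adjacent in $\Gamma^{(n)}$ to an earlier $j_m$, its \emph{parent}. Then $j_n$ differs from its parent at no more than $r$ loci of $(s-\tau_n,s)$.

Put $t_n=\lfloor\tau_n\rfloor$. Call a locus \emph{discordant} if, for some $n$, it lies in $(s-t_n,s)$ and $j_1,\ldots,j_n$ do not all agree there. At such a locus some $j_m$ with $m\le n$ differs from its parent, and $t_n\le\tau_m$. Hence there are at most $Kr$ discordant loci.

The list $(j_n,t_n)_{2\le n\le K'}$ takes at most $(M(L+1))^K$ values. For a deterministic value of the list, the number of discordant loci is Poisson with mean $\lambda=\sum_n(\mu_n-\mu_{n-1})t_n\le pL$. For large $G$, it is at most $Kr$ with probability at most
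\[
e^{-\lambda}\sum_{j\le Kr}\frac{(pL)^j}{j!}\le e^{-\lambda}\left(\frac{epL}{Kr}\right)^{Kr}.
\]
When the list takes this value, $Y\le\lambda+p$. Summing over all values gives
\[
\E[e^Y]\le e^p\,(M(L+1))^K\left(\frac{epL}{Kr}\right)^{Kr}=G^{o(1)},
\]
because $Kr=o(L)$ and $L=\ell\log G$.
\end{proof}

\subsubsection{Anchors}

To start the sweeps we need some stretches on which the genomes are known. Cut the genome into consecutive \emph{blocks} of length $T=(Q^6+1)L$, leaving a shorter remainder at the end. The \emph{anchor} of the block $[a,a+T]$ is $[a+L,a+2L]$. Process each block as follows, using only the reads contained in it.

Join two reads if they overlap in a length $w\ge L/2$ and disagree at no more than
\begin{equation}
\left(2p\epsilon(1-\epsilon)+\tfrac12\mu_2(1-2\epsilon)^2\right)w
\label{eq:overlap}
\end{equation}
loci. Treat each connected component as an individual, and estimate its depth by its number of reads divided by $Q^6$. Sort the components by these estimates, and call their alleles on the anchor by majority vote. The block is \emph{good} if the sorted components are the individuals $1,\ldots,M$, every estimate $\hat c_i$ is within $Q^{-2}$ of $c_i$, and all called alleles are correct.

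\begin{lemma}
\label{lem:anchor}
Under the assumptions of Theorem \ref{thm:main}(b), blocks are good independently, each with the same probability $1-o(1)$.
\end{lemma}

\begin{proof}
Different blocks involve disjoint sets of loci and reads, and have the same law. Applying the hypothesis to singletons gives $(1-\theta)c_i\ge\log G$.

\emph{Overlaps.} Condition on the positions and owners of the reads. The number of disagreements in an overlap of length $w$ is Poisson. Its mean is $2p\epsilon(1-\epsilon)w$ if the owners are equal, and is larger by $\mu_2(1-2\epsilon)^2w$ otherwise. The test \eqref{eq:overlap} thus errs with probability $e^{-\Omega(L)}=G^{-\Omega(1)}$. The expected number of pairs of reads is at most $Q^{14}$, so with high probability no test errs.

\emph{Connectivity.} Cut the range of starting points into $4Q^6$ intervals of length $L/4$. Except with probability $4Q^6MG^{-1/4}$, each individual has a read starting in each interval. Its consecutive reads then overlap in at least $L/2$, so the components are the individuals.

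\emph{Depths.} The number of reads of $i$ is Poisson with mean $c_iQ^6$. By Chebyshev's inequality, some estimate is off by more than $Q^{-2}$ with probability at most $\sum_ic_iQ^{-2}\le1/Q$. Otherwise the order is correct, since the depths are $1/Q$ apart.

\emph{Alleles.} By the Chernoff bound, a majority vote among the reads of $i$ is wrong or tied with probability at most $e^{-(1-\theta)c_i}\le1/G$. The expected number of votes is $MpL=o(G)$.
\end{proof}

\subsubsection{The assembler}

From now on, scores are computed with the number of components and the estimates $\hat c_i$ obtained in the first block. Runs that involve an anchor with a different number of components are discarded. Algorithm \ref{alg} fills the gap between two anchors.

\begin{algorithm}[h]
\caption{Two-sided decoding between two anchors.}
\label{alg}
\begin{enumerate}
\item \emph{Forward sweep.} Starting at the left anchor, visit the loci of the gap in order. At $s$, use the anchor and earlier decisions as context. For each $i$, output the $i$th coordinate of a maximizer of $\Lambda^-_{s,i}$.
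\item \emph{Backward sweep.} Do the same from the right anchor, using $\Lambda^+_{s,i}$.
\item \emph{Candidates.} For every split of the loci of the gap into a prefix and a suffix, either possibly empty, combine the forward output on the prefix with the backward output on the suffix.
\item \emph{Comparison.} For distinct candidates $x$ and $x'$, let $s$ and $s'$ be the first and last loci at which they differ. Let $i$ and $i'$ be the first individuals at which they differ at $s$ and $s'$, respectively. Using their common contexts, say that $x$ \emph{beats} $x'$ if
\[
\Lambda^-_{s,i}(x(s))+\Lambda^+_{s',i'}(x(s'))>\Lambda^-_{s,i}(x'(s))+\Lambda^+_{s',i'}(x'(s')).
\]
Output the candidate that beats all others, if there is one.
\end{enumerate}
\end{algorithm}

Let $n=\lceil\log G\rceil$. Suppose that a locus $s$ has at least $n$ whole blocks on each side. For $j=1,\ldots,n$, run Algorithm \ref{alg} between the anchors of the $j$th block to its left and the $j$th block to its right, and output the majority value of $X(s)$. If $s$ has fewer than $n$ whole blocks on one side, sweep toward $s$ from each of the $n$ nearest whole blocks on the other side, and again take the majority.

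\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $D=2(n+2)T=G^{o(1)}$. We claim that the following hold with high probability.
\begin{enumerate}
\item[(E1)] The first block is good, and any $n$ consecutive blocks include fewer than $n/4$ bad ones.
\item[(E2)] Every locus is covered by at most $10Q$ reads.
\item[(E3)] $Z^-_sZ^+_{s'}<1/4$ for all loci with $L\le s\le s'\le G-L$ and $s'-s\le D$.
\item[(E4)] $Z^-_s<1/2$ for all loci in $[G-D,G]$, and $Z^+_s<1/2$ for all loci in $[0,D]$.
\end{enumerate}
If $\pi=o(1)$ is the probability of a bad block, (E1) fails with probability at most $\pi+G2^n\pi^{n/4}=o(1)$. A given locus violates (E2) with probability at most $(e/10)^{10Q}\le G^{-13}$.

For (E3), condition on loci at $s\le s'$ and on $X(s)$ and $X(s')$. Then $Z^-_s$ is determined by the loci in $[s-L,s)$, their alleles, and reads centered to the left of $s$. Likewise $Z^+_{s'}$ is determined by the loci in $(s',s'+L]$, their alleles, and reads centered to the right of $s'$. They are therefore independent, also when $s=s'$. By Lemma \ref{lem:half}, Markov's inequality and the Mecke formula \cite{last}, the expected number of violating pairs is at most
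\[
4\,(pG+p^2GD)\,G^{-1-\delta+o(1)}=o(1).
\]
In the same way, the expected number of violations of (E4) is at most $4pD\,G^{-(1+\delta)/2+o(1)}=o(1)$.

Assume (E1)--(E4). Since $c_i\ge1$, replacing the depths by their estimates changes each term of a score by at most $2Q^{-2}$. By (E2), the variables $\hat Z^\pm_s$ computed from the estimates satisfy
\begin{equation}
\hat Z^\pm_s\le e^{20/Q}Z^\pm_s\le2Z^\pm_s .
\label{eq:robust}
\end{equation}
So $\hat Z^-_s\hat Z^+_{s'}<1$ for every pair in (E3).

Consider a run of Algorithm \ref{alg} between two good blocks. Its gap has length at most $D$. If the forward sweep first errs at $s$, its context there is correct, and so $\hat Z^-_s\ge1$. If the backward sweep first errs at $s'$, then $\hat Z^+_{s'}\ge1$. When both sweeps err we must thus have $s'<s$. In every case the truth is one of the candidates. If it failed to beat another candidate, the loci $s\le s'$ of that comparison would satisfy $\hat Z^-_s\hat Z^+_{s'}\ge1$, which is impossible. No two candidates beat each other, so the run outputs the truth.

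By (E1), more than half of the $n$ runs for a locus use two good blocks, and the majority is correct. Near the ends of the genome, (E4) and \eqref{eq:robust} show that every sweep from a good block is correct.

The work for one locus is polynomial in $Q$ and in the numbers of loci and reads within distance $D$. With high probability these are all $G^{o(1)}$ and there are $O(G)$ loci. Aborting otherwise, we obtain running time $G^{1+o(1)}$.
\end{proof}

\subsection{Sequencing Depth: Asymptotic Analysis}

By Lemma \ref{lem:div}(i), a pool is easy to assemble when no short signed sum of its depths is close to zero. Designing a pool is thus a problem in additive combinatorics. We use the theorem of Bose and Chowla \cite{bose}: for every prime $P$ and $h\ge2$, there are $P$ integers in $[1,P^h]$ such that different multisets of $h$ of them have different sums. For $h=1$ the statement is trivial.

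\begin{lemma}
\label{lem:design}
Fix an integer $h\ge1$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] There are admissible depths, all $O(M^{2h}\log G)$, such that $H(S)\ge4\log G$ whenever $|S|\le2h+1$.
\item[(ii)] Suppose that $H(A\cup B;\one_A,\one_B)\ge\gamma\log G$ for all disjoint $A,B$ with $1\le|A|=|B|\le h$. Then the mean depth is $\Omega(M^{2h}\log G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a prime $P\in[M,2M]$, put $N=P^h$, and let $b_1,\ldots,b_M$ be among the Bose--Chowla integers. Set
\[
c_i=\alpha\big((h+1)N+b_i\big),\qquad \alpha=\frac{16(2h+1)(h+2)N\log G}{(1-2\epsilon)^2}.
\]
These depths are admissible and of order $N^2\log G$. Let $|S|\le2h+1$ and $u\ne v$. Then $\Delta=|c(A)-c(B)|$ for disjoint $A,B\subseteq S$ with $A\ne\emptyset$ and $|A|\ge|B|$, so $|B|\le h$. If $|A|>|B|$, then $\Delta\ge\alpha((h+1)N-hN)\ge\alpha$. If $|A|=|B|$, add $h-|A|$ copies of $b_1$ to both sums. The two multisets differ, so again $\Delta\ge\alpha$. Since $c(S)\le(2h+1)(h+2)N\alpha$, Lemma \ref{lem:div}(i) gives $H(S)\ge4\log G$.

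(ii) Put $x_0=(\gamma/2)\log G$. As $H(S;u,v)\le c(S)$, at most one depth is below $x_0$. For $j\ge0$, let $n_j$ be the number of individuals with depth in $[x,2x)$, where $x=2^jx_0$.

Suppose that $n_j>h$. The $h$-subsets of these individuals have total depths in an interval of length $hx$. Two of the totals therefore differ by at most $hx/(\binom{n_j}{h}-1)=O(xn_j^{-h})$. Removing their common members leaves disjoint nonempty sets $A,B$ of equal size, with $c(A\cup B)\ge2x$. Lemma \ref{lem:div}(i) now gives $\gamma\log G=O(xn_j^{-2h})$, that is, $n_j=O(2^{j/(2h)})$. This bound is trivial if $n_j\le h$.

Summing over $j$, only $O(2^{j/(2h)})$ depths lie below $2^{j+1}x_0$. For $m\ge2$, the $m$th smallest depth is consequently $\Omega(m^{2h}\log G)$. Averaging over $m$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}]
(a) Take depths in arithmetic progression with difference $1/M$ and the stated mean. They are admissible, and
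\[
\Phi\ge\min\{(1+\delta)\log G-1,\ 2\mu_2\ell\log G\},
\]
so Theorem \ref{thm:main}(b) applies. Conversely, if the mean depth is at most $(1-\delta)(\log G)/(1-\theta)$, then $H^*(\{i\})\le(1-\delta)\log G$ for some $i$. Apply the proof of Theorem \ref{thm:main}(a) to $S=\{i\}$. For a singleton, Lemma \ref{lem:hidden} already reveals the owner of every read, so tags do not help.

(b) The depths of Lemma \ref{lem:design}(i) give $\Phi\ge\min\{4,2\mu_{2h+2}\ell\}\log G$, and Theorem \ref{thm:main}(b) applies. For the lower bound put $\gamma=(1-2\mu_{2h}\ell)/2$. If the mean depth is below a small enough multiple of $M^{2h}\log G$, some pair $A,B$ violates the hypothesis of Lemma \ref{lem:design}(ii). The vectors $\one_A$ and $\one_B$ are complementary on $A\cup B$, so $H^*=H$ for them. Thus $\Phi^*\le(1-\gamma)\log G$, and Theorem \ref{thm:main}(a) applies.

(c) Following \cite{gholami}, take $c_i=\alpha2^i$. Then $\Delta\ge2\alpha$ and $c(S)\le\alpha2^{M+1}$ for all $S$ and $u\ne v$. The choice $\alpha=2^{M+2}(1-2\epsilon)^{-2}\log G$ gives $\Phi\ge2\log G$ at total depth $O(4^M\log G)$. Conversely, in any pool two of the $2^M$ subset sums differ by at most $c([M])/(2^M-1)$. Taking $S=[M]$ in Lemma \ref{lem:div} gives
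\[
\Phi^*\le2p\ell\log G+\frac{\kappa\,c([M])}{\epsilon\,4^M}.
\]
Since $2p\ell<1$, Theorem \ref{thm:main}(a) shows that assembly needs $c([M])=\Omega(4^M\log G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $g$ be the least absolute value of a signed sum of between $1$ and $k$ distinct $a_i$. We show that $M^kg$ is bounded in probability away from both $0$ and $\infty$. Each signed sum has density at most $1/2$, so $\pbb{g\le x}\le(2M+1)^kx$.

For the other direction, take $k$ disjoint groups of $n=\lfloor M/k\rfloor$ individuals. Give $\lceil k/2\rceil$ groups the sign $+$ and the others the sign $-$. Let $V$ count the tuples, with one individual from each group, whose signed sum lies in $[-x,x]$. Such a sum has a continuous density that is positive at $0$, so $\E V=\Omega(n^kx)$ for small $x$. Disjoint tuples are independent. Of any two distinct tuples, each contains a variable absent from the other, so both are counted with probability at most $x^2$. Hence $\operatorname{Var}V\le\E V+kn^{2k-1}x^2$, and
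\[
\pbb{g>x}\le\pbb{V=0}=O\left(\frac1{n^kx}+\frac1n\right).
\]

By Lemma \ref{lem:div}, the minima of $H(S)$ and $H^*(S)$ over $|S|\le k$ are both $\Theta(\alpha g^2)$. If $\alpha/(M^{2k}\log G)\to0$, then with high probability $\Phi^*\le(2\mu_k\ell+o(1))\log G$. If $\alpha/(M^{2k}\log G)\to\infty$, then with high probability $\Phi\ge2\mu_{k+1}\ell\log G$, and the depths are admissible because they are at least $\alpha g\ge1$ apart. Theorem \ref{thm:main} gives both conclusions.
\end{proof}

\section{Assembly Analysis: Linked SNPs}
\label{sec:coal}

This section proves Theorem \ref{thm:coal}. In the coalescent model, $n$ individuals agree over a read length when they have a common ancestor within time of order $1/L$. This happens at about $G/L^n$ places, which explains the exponents in the theorem. We write $\hgt_S(x)$ for the height of the genealogical tree of $S$ at position $x$. If $|S|=n$, this height is a sum of $n-1$ independent exponential times with rates $\binom m2$, $2\le m\le n$. For fixed $n$ it follows that
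\begin{equation}
\pbb{\hgt_S(x)\le\tau}=O(\tau^{n-1}).
\label{eq:height}
\end{equation}

\begin{lemma}
\label{lem:diff}
Let $|S|=n\ge2$ be fixed, and let $I\subseteq[0,G]$ be an interval of length $L/4$. Except with probability $O(\tau^{n-1})+e^{-\nu\tau L/64}$, there are at least $\nu\tau L/16$ loci in $I$ at which the members of $S$ do not all agree.
\end{lemma}

\begin{proof}
By \eqref{eq:height} and Markov's inequality, except with probability $O(\tau^{n-1})$ the height exceeds $\tau$ on at least half of $I$. Given such a genealogy, the number of these loci is Poisson with mean at least $\nu\tau L/8$. A Poisson variable of mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
\end{proof}

Trees at distant positions are dependent. The following estimate, proved in Appendix \ref{app:two}, controls this dependence.

\begin{lemma}
\label{lem:two}
Let $|S|=n\ge2$ be fixed, $\tau\le1$, and $d=|x-x'|\ge1/\tau$. Then
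\[
\pbb{\hgt_S(x)\le\tau,\ \hgt_S(x')\le\tau}=O\left((\tau^2+1/d)^{n-1}\right).
\]
\end{lemma}

\subsection{Proof of Necessity}

\begin{lemma}
\label{lem:coalconv}
Let $A$ and $B$ be disjoint and nonempty, $S=A\cup B$, and $n=|S|<1/\beta$. If $H(S;\one_A,\one_B)\le\frac12(1-n\beta)\log G$, then $\pbb{\mathcal E}$ is bounded away from zero for every assembler.
\end{lemma}

\begin{proof}
Cut $[0,G/2]$ into $N=\lfloor G/(6L)\rfloor$ windows of length $3L$. Call a window \emph{recent} if the ancestry of $S$ on it satisfies three conditions:
\begin{itemize}
\item each of $A$ and $B$ is reduced to a single lineage by time $1/L$;
\item these two lineages merge at a time in $[2/L,3/L]$;
\item no recombination inside the window occurs on any of the lineages before that merger.
\end{itemize}
The total rate of mergers and of recombinations inside the window is $O(L)$, and each prescribed merger has rate $1$. A window is thus recent with probability $\Omega(L^{-(n-1)})$. The number $V$ of recent windows has
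\[
\E V=\Omega(NL^{-(n-1)})=\Omega(G^{1-n\beta}).
\]
Lemma \ref{lem:two}, applied to the centers of two windows with $\tau=3/L$, gives
\[
\E V^2\le\E V+O\Big(N^2L^{-2(n-1)}+N\sum_{j=1}^N(jL)^{-(n-1)}\Big)=O\big((\E V)^2+\E V\log G\big)=O\big((\E V)^2\big).
\]
By the Paley--Zygmund inequality, $V\ge\E V/2$ with probability $\Omega(1)$.

We must also ensure that no other individual reveals the hidden alleles. Call a position $x$ \emph{spoiled} if $\hgt_{S\cup\{j\}}(x)\le3/L$ for some $j\notin S$. Call a window spoiled if more than half of its middle third is spoiled. By \eqref{eq:height} and Markov's inequality, the expected number of spoiled windows is $O(NML^{-n})=o(\E V)$. With probability $\Omega(1)$, there are therefore at least $\E V/4$ windows that are recent and not spoiled. Condition on such a genealogy.

In one of these windows, let $U_A$ be the part of the lineage of $A$ at times in $[1/L,2/L]$ and at unspoiled positions of the middle third. Define $U_B$ in the same way. A mutation in $U_A$ is carried by exactly the members of $A$, and one in $U_B$ by exactly the members of $B$. The set $U_A\cup U_B$ has mutation intensity at least $\nu$. The whole tree of $S$ below its root has intensity at most $9n\nu$ over the window. So with probability at least $\nu e^{-9n\nu}$, this tree receives exactly one mutation in the window and that mutation lies in $U_A\cup U_B$. These events are independent across windows. With high probability they occur in $\Omega(G^{1-n\beta})$ windows.

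Reveal the genealogy, the positions of these mutations, and all other mutations. Each hidden mutation is then in $U_A$ or $U_B$ with probability $1/2$, independently of the others, and $S$ agrees at all other loci of its window. By Lemma \ref{lem:diff} for pairs with $\tau=L^{-1/4}$, the genomes are distinct on $[G/2,G]$ with high probability. Hence Lemma \ref{lem:hidden} applies on an event of probability $\Omega(1)$, with $u=\one_A$, $v=\one_B$ and $H^*=H$. On this event, the probability of success is at most $\exp(-G^{(1-n\beta)/2-o(1)})$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:coal}]
For equal depths and $\beta<1/2$, apply Lemma \ref{lem:coalconv} with $A=\{1\}$ and $B=\{2\}$, for which $H=0$. For (b), put $\gamma=(1-2h\beta)/2$. If the mean depth is below a small enough multiple of $M^{2h}\log G$, Lemma \ref{lem:design}(ii) supplies $A$ and $B$ with $n\le2h$ and $H<\gamma\log G$. Lemma \ref{lem:coalconv} applies to them.
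\end{proof}

\subsection{Proof of Sufficiency}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:coal}]
In case (a) take $K=2$ and the stated common depth. In case (b) take $K=2h+2$ and the depths of Lemma \ref{lem:design}(i). In both cases $K\beta>1$, and $H(S)\ge4\log G$ whenever $|S|<K$. Let $Q=\lceil c([M])\rceil=G^{o(1)}$, and define $r$, the scores and the blocks as in Section \ref{sec:indep}. Cover the genome by a grid of intervals of length $L/4$.

\emph{The sweeps.} Apply Lemma \ref{lem:diff} with $\tau=(\log G)^2/L$ to every grid interval and every set of $K$ individuals. The total failure probability is
\[
O\left(M^K\frac GL\left(\tau^{K-1}+e^{-\nu(\log G)^2/64}\right)\right)=G^{1-K\beta+o(1)}=o(1).
\]
So with high probability, any $K$ individuals fail to agree at $\Omega((\log G)^2)$ loci in every interval of length $L/2$. A connected set of $K$ vertices of $\Gamma_{L/2}$ would fail to agree at no more than $Kr=o(\log G)$ loci of such an interval. Hence $J_i=(L/2,L]$ for every individual, every locus and both directions.

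For such genomes, Lemma \ref{lem:cond} gives $\E[Z^\pm_s\mid X]=O(MG^{-2})$. The expected number of loci per unit length is $2\nu\sum_{j<M}1/j=O(\log M)$. With high probability, therefore, every $Z^\pm_s$ is below $1/2$ and (E2) holds. If the first block is good, \eqref{eq:robust} then shows that a forward and a backward sweep from its anchor recover all the genomes. In case (a), the order of the components in a good block is irrelevant.

\emph{The anchor.} The first block has length $T=G^{\beta+o(1)}<G$. We replace the test \eqref{eq:overlap} by the following one. Two reads that overlap in at least $L/2$ and share $m$ loci are joined if they disagree at no more than $2\epsilon(1-\epsilon)m+L^{0.6}$ of them.

By Markov's inequality, the block has at most $L^{1.1}$ loci with high probability. Apply Lemma \ref{lem:diff} with $\tau=L^{-1/4}$ to the $G^{o(1)}$ combinations of a pair of individuals and a grid interval in the block. With high probability, any two individuals differ at $\Omega(L^{3/4})$ loci in each of these intervals.

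Given the genomes, two reads whose owners differ at $d$ of their $m$ shared loci have $2\epsilon(1-\epsilon)m+(1-2\epsilon)^2d$ disagreements on average. Here $d=0$ or $d=\Omega(L^{3/4})$. By Hoeffding's inequality, the new test errs with probability at most $\exp(-2L^{0.1})$. The other three steps in the proof of Lemma \ref{lem:anchor} are unchanged, the expected number of votes being $O(ML\log M)=o(G)$. Thus the first block is good with high probability.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The bridging limit of pooled-DNA sequencing is a consequence of equal abundances. When abundances differ, read counts carry identity across regions that no read spans, and depth can be exchanged for read length. For $M=G^{o(1)}$ we have determined the order of this exchange on every step of the staircase, for independent SNPs and for the coalescent with recombination. In the independent model, the first factor of two in read length costs asymptotically nothing.

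The results rely on uniform Poisson sampling, and the designs of Lemma \ref{lem:design} require accurate control of concentrations. They give no gain for the two haplotypes of one diploid sample, whose depths are necessarily equal. Several questions remain. For bounded $M$, depths of order $\log G$ and $\ell\le1/(2\mu_2)$, we locate the threshold only between $\Phi$ and $\Phi^*$. We have not determined the least mean depth at the endpoints of the steps, or for pools whose size is a power of $G$. It would also be useful to know how much coverage bias the staircase can tolerate.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:div}}
\label{app:div}

Write $a_y=m_y(S,u)$ and $b_y=m_y(S,v)$. Since both pairs sum to $c(S)$, we have $H=F(1/2)$ and $H^*=\max_{[0,1]}F$, where
\[
F(\sigma)=\sum_y\left(\sigma a_y+(1-\sigma)b_y-a_y^\sigma b_y^{1-\sigma}\right).
\]

(i) We have $|a_y-b_y|=(1-2\epsilon)\Delta$ and $(\sqrt{a_y}-\sqrt{b_y})^2=(a_y-b_y)^2/(\sqrt{a_y}+\sqrt{b_y})^2$. The denominator lies between $4\epsilon c(S)$ and $4c(S)$.

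(ii) Clearly $H\le H^*$. If $v=1-u$, then $a_y=b_{1-y}$. The concave function $F$ is then symmetric about $1/2$, and $H^*=H$. The value for a singleton follows by substitution.

In general, fix $y$ and write $a_y=ge^z$, $b_y=ge^{-z}$ and $\sigma=(1+w)/2$. Changing the signs of $z$ and $w$ if necessary, assume $z>0$; the case $z=0$ is trivial. The $y$th term of $F$ is $g(\cosh z+w\sinh z-e^{wz})$. At $w=0$ it equals $H_y=g(\cosh z-1)$. Its excess over $H_y$ is
\[
g\left(w(\sinh z-z)-(e^{wz}-1-wz)\right).
\]
This is nonpositive for $w\le0$. For $w\ge0$ it is at most
\[
g\left(w(\sinh z-z)-\frac{w^2z^2}{2}\right)\le\frac{g(\sinh z-z)^2}{2z^2}\le\frac{H_y(\cosh z-1)}{18},
\]
where the last step uses $\sinh z-z\le z(\cosh z-1)/3$, which holds term by term in the power series. Since $e^{2z}\le(1-\epsilon)/\epsilon$, we have $\cosh z\le1/\theta$. Also $\cosh z-1=H_y/g\le H/(\epsilon c(S))$. Summing over $y$ proves the bound.

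(iii) We use the tilting argument of Shannon, Gallager and Berlekamp \cite{sgb}. The claim is trivial if $H=0$. Otherwise $F$ has an interior maximizer $\sigma$. Then $P_u^\sigma P_v^{1-\sigma}=e^{-H^*}R$, where $R$ is the law of independent Poisson counts $N_y$ with means $a_y^\sigma b_y^{1-\sigma}$. Under $R$, the log-likelihood ratio $W=\log(P_u/P_v)=\sum_yN_y\log(a_y/b_y)$ has mean $-F'(\sigma)=0$ and variance
\[
\sum_ya_y^\sigma b_y^{1-\sigma}\log^2\frac{a_y}{b_y}\le\sum_y\frac{4\max\{a_y,b_y\}}{\min\{a_y,b_y\}}\left(\sqrt{a_y}-\sqrt{b_y}\right)^2\le\frac{8H^*}{\epsilon}.
\]
By Chebyshev's inequality, $|W|\le4\sqrt{H^*/\epsilon}$ with $R$-probability at least $1/2$. Summing the inequality $\min\{P_u,P_v\}\ge P_u^\sigma P_v^{1-\sigma}e^{-|W|}$ over this event proves the claim. \qed

\section{Proof of Lemma \ref{lem:two}}
\label{app:two}

Follow the ancestry of $S$ at $x$ and $x'$. Let $a$ and $b$ be the numbers of lineages ancestral at $x$ and at $x'$, and let $l$ be the number ancestral at both, which we call \emph{linked}. The triple $(a,b,l)$ is a finite Markov chain started at $(n,n,n)$. Define
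\[
f(a,b,l)=\tau^{a+b-2}\,w^{\max\{l-1,0\}},\qquad w=2+\frac{n}{\rho d\tau^2}.
\]
Since $d\tau\ge1$ and $\tau\le1$, we have $w=O(1/\tau)$. The chain has three kinds of transitions.
\begin{itemize}
\item A linked lineage recombines between $x$ and $x'$, at total rate $\rho dl$. This multiplies $f$ by $1/w\le1/2$ if $l\ge2$, and leaves $f$ unchanged otherwise.
\item Two linked lineages merge, at total rate $\binom l2\le nl/2$. This requires $l\ge2$, and it multiplies $f$ by $1/(\tau^2w)\le\rho d/n$.
\item Any other pair merges, at total rate at most $\binom{2n}2$. Either exactly one of $a,b$ falls by one and $l$ is unchanged, or $l$ rises by one and $a,b$ are unchanged. This multiplies $f$ by at most $\max\{1/\tau,w\}=O(1/\tau)$.
\end{itemize}
When $l\ge2$, the first kind contributes at most $-\rho dlf/2$ to the drift of $f$, and the second at most $\rho dlf/2$. When $l\le1$, neither contributes. The drift is therefore at most $Cf/\tau$ for a constant $C$, and the expectation of $f$ at time $\tau$ is at most
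\[
e^Cf(n,n,n)=e^C\left(2\tau^2+\frac{n}{\rho d}\right)^{n-1}.
\]
If both heights are at most $\tau$, then $a=b=1$ at time $\tau$, and $f=1$. Markov's inequality completes the proof. \qed

\end{document}
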